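# Learning Linear Ranking Functions for Beam Search from One Solution among Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning problem often has exponentially many solutions, while a training example records only one. The known convergence guarantee for learning beam search from such data needs a beam wide enough to hold the unlabeled solutions. We determine how much search is really required. Suppose that the features have diameter $R$, and that at each depth some linear ranking function separates the nodes that lead to a goal from the rest with margin $\gamma$. We prove that if the labels come from a depth-first planner, then every beam width above $R/\gamma$ suffices, whatever the number of solutions. This holds when the planner's move ordering is known, and also when the planner chooses at random among the correct moves and its coin flips are not recorded. The learners run in polynomial time and never query the planner. The threshold is exact in the black-box model: one beam slot fewer can defeat every learner with a polynomial budget, and backtracking saves at most a polylogarithmic factor. In contrast, if each label is a uniformly random solution, exponential resources are necessary.

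**Keywords:** beam search, speedup learning, ambiguous training data, imitation learning

## 1. Introduction

Speedup learning uses the output of a slow planner to train a fast search. The planner solves a sample of problems, a ranking function is fitted to its solutions, and the ranking then guides a narrow beam search on new problems. Perceptron-style methods for this task (Collins and Roark, 2004; Daumé III and Marcu, 2005) move the labeled path up the ranking and its competitors down. In planning, however, many competitors lie on solutions that are just as good as the labeled one.

Xu, Fern, and Yoon (2009) call such data *ambiguous*, and identify ambiguity as a central difference between planning and structured classification. Suppose that a unit weight vector puts each target node ahead of the other nodes at its depth by $\delta_1$, apart from $b'$ exceptions that lead it by at most $\delta_2$. Their Theorem 16 shows that the algorithm LaSO-BR converges at every beam width above $(1+\delta_2/\delta_1)b'$. This formalizes the idea that more search makes learning easier. But an unlabeled solution that ties with the target counts as an exception. So $b'$ can be exponential even when some ranking function solves every problem greedily.

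This paper asks whether a polynomial amount of search can compensate for an exponential amount of ambiguity. We assume that the data would be separable, with margin $\gamma$ and feature diameter $R$, if all solutions were labeled. The learner sees one solution per problem. The answer depends on how that solution was chosen.

Our main result concerns depth-first planners. For their labels, learning is possible at every beam width $b>R/\gamma$, with no dependence on the number of solutions. If the planner's move ordering is known, a perceptron makes at most $R^2/(\gamma-R/b)^2$ mistakes. The harder case is a planner that picks a random correct move at each step, since its label does not show any alternative to be wrong. We give a polynomial-time learner that achieves the same width here, and that approximately reproduces the planner's distribution over solutions. Both results use a different rule for filling the beam, and both extend to ranking functions that make errors.

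We also prove matching lower bounds. They apply to every learner that accesses problems through their successor, feature and goal functions. Width $\lfloor R/\gamma\rfloor$ is not sufficient, and the usual rule of keeping the highest ranked nodes fails at every polynomial width. Thus search is necessary for learning even though a greedy solution exists. Some assumption on the planner is necessary too. A uniformly random correct *move* at each step is enough to learn from, but a uniformly random *solution* is not.

Section 2 defines the learning problems. Section 3 proves the lower bounds, and Section 4 gives the algorithms and their analysis. Section 5 discusses prior work, and Section 6 concludes.

## 2. Problem Setup

We first describe search spaces and their orderings, and then the planners that supply the labels.

### 2.1 Search Spaces

A *problem* $S$ is a rooted tree of depth $d$ in which each node has at most $c$ children. A search graph is treated as its tree of paths. Each node $v$ has a depth $|v|$ and a feature vector $f(v)\in\mathbb R^m$. A known constant $R>0$ satisfies $\|f(u)-f(v)\|\le R$ whenever $|u|=|v|$.

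A nonempty set of nodes at depth $d$ are *goals*, and a *solution* is a path from the root to a goal. A node is *live* if it lies on a solution, and *dead* otherwise. An algorithm can expand a node to obtain its children, evaluate features, and test whether a node is a goal. It has no direct test for liveness.

An *ordering* $\pi$ assigns to each node a total order on its children. It orders the nodes at each depth lexicographically, from left to right. The *first solution* $Y^\pi=(Y^\pi_0,\dots,Y^\pi_d)$ always moves to the first live child. Every node to the left of $Y^\pi_j$ is therefore dead. The first solution below any live node is defined in the same way. Depth-first search returns $Y^\pi$, and so does any variant that prunes only dead nodes.

### 2.2 Learning Problems

A *domain* is a distribution over problems. An *example* is a problem $S$ together with one solution $Y$, its *label*. We consider two kinds of depth-first planner.

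- An **ordered planner** uses an ordering $\pi$ that is a visible part of the problem, and returns $Y^\pi$.
- A **randomized planner** uses visible priorities $\rho(v)>0$. Independently at each node, it orders the children by sampling without replacement in proportion to $\rho$. It returns $Y^\pi$ and does not record $\pi$.

The priorities may come from any heuristic or base policy. Write $\rho(A)=\sum_{v\in A}\rho(v)$. In a random ordering, a member $u$ of a set $A$ of siblings comes first within $A$ with probability $\rho(u)/\rho(A)$. So the randomized planner moves at each step to a live child chosen in proportion to $\rho$. With equal priorities, it is an expert that breaks ties uniformly among correct moves.

**Definition 1 (Solution Margin)** *A unit vector $w^*$ has solution margin $\gamma>0$ on a set of problems if $w^*\cdot(f(u)-f(v))\ge\gamma$ whenever $u$ is a live node and $v$ is a dead node at the same depth of the same problem.*

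This is the level margin of Xu et al. (2009) for the training set in which every solution is labeled. It implies that greedy search with $w^*$ solves every problem. It does not restrict how live nodes compare with one another. The score that divides live from dead nodes is unknown, and may change with the problem and the depth.

#### 2.2.1 EXAMPLE FROM AUTOMATED PLANNING

Consider $d$ switches that start off and must all be turned on in $d$ steps, where each action toggles one switch. Let the only feature be the number of switches that are on. At depth $j$ it equals $j$ at live nodes and is at most $j-2$ at dead nodes, so we may take $R/\gamma=d/2$. All $d!$ solutions tie, so a single label gives $b'\ge d!-1$. Merging duplicate states still leaves $b'\ge\binom{d}{\lfloor d/2\rfloor}-1$.

More generally, let actions have unit cost and let $d$ be the optimal plan length. The live nodes are then the prefixes of optimal plans. IDA\* with an admissible heuristic and a fixed move ordering is an ordered planner.

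## 3. Search Complexity

In this section a *learner with budget $Q$* draws at most $Q$ examples and may inspect their trees and features without limit. It then receives a fresh test problem, which it sees only by expanding nodes that it has already generated, starting from the root. It makes at most $Q$ such expansions, and at most $Q$ goal tests over training and testing together. It *succeeds* if a generated node of the test problem passes a goal test. Its computation and the form of its hypothesis are unrestricted.

The learner has *width $b$* if it expands the test problem in order of nondecreasing depth, with at most $b$ expansions at each depth.

Our constructions share one device. A *lock* of length $n$ is a complete binary tree of depth $n$ hanging from a node called its *door*. The nodes $t$ steps below the door are named by strings $p\in\{\pm1\}^t$, padded with zeros when used as vectors. Only the leaf named by the *key* $\kappa\in\{\pm1\}^n$ can be a goal.

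Each construction is a family of domains, one for each key. The following will not depend on the key:

- the trees, features, priorities and orderings, and the goals outside locks;
- the probability $\lambda$ that a label enters a lock;
- the distribution of an example, given that its label enters no lock.

In the *keyless experiment*, examples are drawn from this conditional distribution and every goal test inside a lock is answered negatively.

**Lemma 2** *If a learner with budget $Q$ succeeds in the keyless experiment with probability $s$, then on some domain of the family it succeeds with probability at most $s+Q(\lambda+2^{-n})$.*

**Proof** Draw $\kappa$ uniformly. Couple the real and keyless experiments so that they agree unless a label enters a lock or the learner tests a lock leaf named $\kappa$. The first event has probability at most $Q\lambda$. The keyless run is independent of $\kappa$, so it tests such a leaf with probability at most $Q2^{-n}$. The bound thus holds on average over $\kappa$, and hence for some $\kappa$. ■

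### 3.1 Hardness for General Labels

We first show that correct labels and a good margin are not enough.

**Theorem 3** *For every $n\ge1$ there is a family of domains with $c=2$, $d=3n$, $m=2n+1$ and a solution margin satisfying $R/\gamma\le3n$, for which the following holds. Let each label be a uniformly random solution. Then every learner with budget $Q$ succeeds on some domain of the family with probability at most $3Qe^{-n/72}$. The same is true for a randomized planner whose priorities lie in $\{1,2\}$ but are hidden from the learner.*

**Proof** The first $n$ levels form a complete binary tree with zero features. Its leaves are doors, named by strings in $\{\pm1\}^n$. Each problem has its own uniformly random string $\sigma\in\{\pm1\}^n$. A door is *open* if its name agrees with $\sigma$ in at least $7n/12$ positions. Below an open door is a complete binary tree of depth $2n$ in which every leaf is a goal. Below every other door is a lock of length $2n$ with a goal at $\kappa$.

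A lock node $p$ has features $(0,p)$. A node $t$ steps below an open door has features $(t/\sqrt{2n},0)$. Under the weights $(\sqrt{2n},\kappa)$, live nodes at depth $n+t$ score $t$ and dead nodes score at most $t-2$. These weights have norm $2\sqrt n$, so $\gamma=1/\sqrt n$. We may take $R=2\sqrt{2n}$, which gives $R/\gamma\le3n$.

At most $2^n$ solutions enter locks and at least $2^{2n}$ do not. A uniform solution therefore has $\lambda\le2^{-n}$. For the second planner, give priority $2$ to the moves in the first $n$ levels that agree with $\sigma$, and priority $1$ to all others. Each of its first $n$ moves agrees with $\sigma$ independently with probability $2/3$. Hoeffding's inequality gives $\lambda\le e^{-n/72}$.

In the keyless experiment the learner must expand an open door. Until it does, it behaves as it would if every door had a lock, and that run is independent of the test problem's $\sigma$. By Hoeffding's inequality, each of the at most $Q$ doors expanded in that run is open with probability at most $e^{-n/72}$. Lemma 2 completes the proof. ■

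### 3.2 Lower Bounds for Depth-First Labels

Depth-first labels avoid this obstacle, as Section 4 will show. They still leave a need for search.

**Theorem 4** *Let $K\ge2$ be an integer and let $n=\lfloor\sqrt K\rfloor$. There is a family of domains with $c=2$, $d=(2K+1)n$, $m=n+1$ and a solution margin satisfying $K-1<R/\gamma\le K-\frac14$, for which the following hold. They hold both for an ordered planner and for the randomized planner with equal priorities.*

1. *Every learner with budget $Q$ and width $b$ succeeds on some domain with probability at most $b/K+2Q2^{-n}$.*
2. *Suppose the learner uses ordinary beam search of any width at most $Q$, keeping the highest ranked nodes under any learned function of the features and breaking ties from left to right. Then it succeeds on some domain with probability at most $1/K+2Q2^{-n}$.*

**Proof** The *trunk* of each problem contains a path $s_0,\dots,s_{Kn-1}$ starting at the root. The first child of $s_t$ is the root of a complete binary tree that extends to depth $2Kn$. The nodes of this tree have *class* $\lfloor t/n\rfloor$. The second child of $s_t$ is $s_{t+1}$, if that node exists. The nodes at depth $2Kn$ are doors.

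Each problem has its own uniformly random $J\in\{0,\dots,K-1\}$. What lies below a door depends on its class:

- a door of class less than $J$ has no children;
- a door of class $J$ is followed by a *corridor*, a path of $n$ nodes ending at a goal;
- a door of class greater than $J$ has a lock of length $n$ with a goal at $\kappa$.

The live trunk nodes are the $s_t$ and the nodes of class at least $J$.

A trunk node of class $k$ has features $(k,0)$. The $s_t$ and the corridor nodes have features $(K-1,0)$. A lock node $p$ has features $\frac{K-1}{2}(1,p/\sqrt n)$. All these vectors lie within $\frac{K-1}{2}$ of $(\frac{K-1}{2},0)$, so we take $R=K-1$.

Consider the weights $a=(1,\sqrt n\,\kappa/(K-1))$. In the trunk, live nodes score at least $J$ and dead nodes at most $J-1$. A lock node $t$ steps below its door scores $(K-1+t)/2$ minus its number of disagreements with $\kappa$. Corridor nodes score $K-1\ge(K-1+t)/2$, since $t\le n\le K-1$. So live nodes lead dead nodes by at least $1$ at every depth. With $\gamma=1/\|a\|$ we get
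$$R/\gamma=\sqrt{(K-1)^2+n^2},$$
which lies in the stated range because $1\le n^2\le K$.

The ordered planner enters the first subtree of class $J$. The randomized planner enters a lock only if it declines all $n$ subtrees of class $J$. In both cases $\lambda\le2^{-n}$.

By Lemma 2 it remains to analyze the keyless experiment. There the learner must expand a door of class $J$. Nothing that it sees before expanding its first door depends on the test problem's $J$.

For the first claim, the nodes expanded at depth $2Kn-1$ represent at most $b$ classes. These include $J$ with probability at most $b/K$.

For the second claim we may assume $Q<2^n$. At depth $Kn$ every node has a class. Let $k$ be the class of the highest ranked node in that beam. Through depth $2Kn$, nodes of class $k$ outrank those of the other surviving classes, because the features and left-to-right order of the classes do not change. Their number doubles at each step until they fill the beam. So all doors in the beam have class $k$, and $k=J$ with probability $1/K$. ■

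In particular, at width $\lfloor R/\gamma\rfloor=K-1$, no budget polynomial in $K$ achieves error $1/(2K)$ for all large $K$. Theorems 7 and 8 achieve that error on the same domains with a polynomial budget at width $K$.

A variation of the construction covers best-first search and all other procedures that backtrack.

**Theorem 5** *For all integers $K\ge2$ and $n\ge1$ there is a family of domains with $c=2$, $d=(2K+1)n$, $m=n+2$ and a solution margin satisfying $R/\gamma\le4Kn$, for which the following holds with either planner of Theorem 4. A learner with budget $Q$ that expands at most $E$ nodes of the test problem succeeds on some domain with probability at most $3E/(Kd)+2Q2^{-n}$.*

**Proof** Use the preceding tree, but give each door of class less than $J$ a lock with no goal. Assign features as follows:

- $(k,0,0)$ to a trunk node of class $k$, and $(K-1,0,0)$ to each $s_t$;
- $(k,0,Kp/2)$ to a lock node $p$ below a door of class $k$;
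- $(J,Kt/(2\sqrt n),0)$ to the $t$-th node of a corridor.

The weights $(1,\sqrt n,\kappa)$ separate the trunk as before. At $t$ steps below the doors, live nodes score at least $J+Kt/2$. A dead node either lies below a door of class less than $J$, or disagrees with $\kappa$, which costs at least $K$. In both cases it scores at most $J-1+Kt/2$. Taking $R=K\sqrt{n+4}$ and $\gamma=1/\sqrt{2n+1}$ gives $R/\gamma\le4Kn$.

Again $\lambda\le2^{-n}$. In the keyless experiment, until the learner expands a door of class $J$, it behaves as it would if every door had a lock. That run is independent of $J$. Reaching a door takes at least $Kn$ expansions within its class, so the run reaches doors of at most $E/(Kn)$ classes. These include $J$ with probability at most $E/(K^2n)\le3E/(Kd)$. Now apply Lemma 2. ■

With $n=\lceil\log^2K\rceil$, every learner with a polynomial budget and constant success probability needs $\Omega\big(d\,(R/\gamma)/\log^2(R/\gamma)\big)$ expansions. The algorithms below use $O(dR/\gamma)$.

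## 4. Convergence of Online Updates

Theorem 4 shows that we must change how the beam is filled. We give a new rule and then analyze it for the two planners. Through Section 4.3, $w^*$ has solution margin $\gamma$, the beam width is an integer $b>b^*=R/\gamma$, and
$$M=\frac{R^2}{(\gamma-R/b)^2}=\left(\frac R\gamma\right)^2\left(1-\frac{b^*}{b}\right)^{-2}.$$

### 4.1 Record Search

*Record search*, shown in Figure 1, scans the candidates from left to right. It keeps a candidate only if its score beats that of the last kept node by more than a fixed step.

```
RecordSearch(x, w, π)
  τ ← R‖w‖/b ;  B ← {x}
  for j = |x|+1, ..., d
      list the children of the nodes in B from left to right under π
      B ← ∅
      for each listed node v
          let v′ be the last node added to B, if any
          if B = ∅ or w·f(v) > w·f(v′) + τ then add v to B
          else discard v, and call v′ its blocker
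  return the path to the leftmost goal in B, if there is one
```

Figure 1: Record search from a node $x$.

**Lemma 6** *Every beam of record search has at most $b$ nodes. If $v$ is discarded with blocker $v'$, then $v'$ is to the left of $v$ and $w\cdot(f(v)-f(v'))\le R\|w\|/b$.*

**Proof** Scores at one depth differ by at most $R\|w\|=b\tau$. If $k\ge2$ nodes are kept, the first and last differ by more than $(k-1)\tau$. Hence $\tau>0$ and $k-1<b$. The second statement restates the rule. ■

### 4.2 Convergence for Ordered Planners

The learner starts with $w=0$. On each example it runs record search from the root under the planner's ordering. If a label node $Y_j$ is discarded with blocker $v$, it adds $\Delta=f(Y_j)-f(v)$ to $w$ and goes on to the next example.

**Theorem 7** *On any sequence of examples with solution margin $\gamma$, labeled by an ordered planner, this learner makes at most $M$ updates. On every example without an update, record search returns the label.*

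**Proof** If no label node is discarded, the label ends at the leftmost goal of the final beam and is returned.

Let $w_k$ be the weights after $k$ updates and put $\theta=R/b$. A blocker lies to the left of the first solution, so it is dead. Each update thus has $w^*\cdot\Delta\ge\gamma$, and so $\|w_k\|\ge k\gamma$. By Lemma 6,
$$\|w_{k+1}\|^2\le\|w_k\|^2+2\theta\|w_k\|+R^2\le(\|w_k\|+\theta)^2+R^2.$$
For $z\ge0$ we have $(z+R\sqrt k)^2+R^2\le(z+R\sqrt{k+1})^2$. Taking $z=(k+1)\theta$ shows by induction that $\|w_k\|\le k\theta+R\sqrt k$. Therefore $k(\gamma-\theta)\le R\sqrt k$, which gives $k\le M$. ■

### 4.3 Convergence for Randomized Planners

With a randomized planner, we no longer know which nodes were to the left of the label. A learner can try to classify a node by searching below it, working backward from the goals. Success proves that the node is live, but failure does not prove that it is dead. A perceptron analysis that treats these failures as label noise loses a factor of about $R/\gamma$ at each depth, which is exponential overall.

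We instead cancel the wrong updates. The labels themselves pass through live nodes on which the learner fails, at a known rate relative to their siblings. On such labels we make an update of the opposite sign, weighted so that the cancellation is exact in expectation.

The algorithm has stages $i=d-1,\dots,0$. Stage $i$ produces a list $W_i$ of $T$ weight vectors for searching below depth $i$. We need three notions to describe it.

**Certified nodes.** A node at depth $d$ is *certified* if it is a goal. For a node $u$ at a depth $l<d$ whose stage is complete, a *trial* runs record search from $u$ with a uniformly chosen $w\in W_l$ and a fresh random ordering. The node is certified if one of $N$ independent trials finds a goal. Each example uses fresh trials, independent across nodes and independent of the label. Outcomes are computed when needed and remembered, so we may regard them as fixed in advance. Let $C(y)$ and $L(y)$ be the certified and the live children of $y$. Then $C(y)\subseteq L(y)$.

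**The certified path.** In stage $i$, let $x=Y_i$. Given an ordering $\pi$, set $Z_i=x$ and let $Z_l$ be the first member of $C(Z_{l-1})$. The path $Z$ stops at depth $d$, or earlier at a node with no certified child.

**Misses.** A *miss* occurs if $\mathrm{RecordSearch}(x,w,\pi)$ discards a node $Z_j$. Let $v$ be its blocker and put $\Delta=f(Z_j)-f(v)$. The *fork* $U$ is the first node on the path from $x$ to $v$ that is not on $Z$. It is a sibling of $Z_{|U|}$ and precedes it. So $U$ is uncertified and precedes all its certified siblings.

```
BackwardLaSO(b, T, N)
  for i = d−1, ..., 0
      w₁ ← 0
      for t = 1, ..., T
          draw a fresh example (S, Y)
          g_t ← Direction(S, Y, i, w_t)
          w_{t+1} ← projection of w_t + g_t/(R√T) onto the unit ball
      W_i ← (w₁, ..., w_T)
  return a uniformly chosen member of W₀

Direction(S, Y, i, w)
  choose k uniformly from {i+1, ..., d}
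  if one of Y_{i+1}, ..., Y_{k−1} is uncertified then return 0
  draw a random ordering π, conditioned on the event that
      each of Y_{i+1}, ..., Y_k precedes all its certified siblings
  compute Z and run RecordSearch(Y_i, w, π)
  if there is no miss, or |U| ≠ k, then return 0
  if Y_k is certified then return Δ
  if U = Y_k then return −Δ·ρ(C)/(ρ(C) + ρ(Y_k)), where C = C(Y_{k−1})
  return 0
```

Figure 2: Learning from a randomized planner.

The conditioned ordering in Figure 2 is easy to draw, since the conditions concern different parents. At $Y_{l-1}$, sample the children as usual, but on the first draw of a member of $C(Y_{l-1})\cup\{Y_l\}$ take $Y_l$ in its place. This is exact because the identity of that member is independent of the earlier draws. Orderings are drawn only at nodes that are reached. One example requires $O(cd)$ certifications, and hence $O(cd^2bN)$ expansions.

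**Theorem 8** *Consider any domain with solution margin $\gamma$, labeled by a randomized planner. Let $b>R/\gamma$ and $0<\varepsilon<1$, and set*
$$N=\lceil2d/\varepsilon\rceil,\qquad T=\lceil16\,d^6M/\varepsilon^4\rceil.$$
*BackwardLaSO uses $dT$ examples and time polynomial in $m,c,d,b,M$ and $1/\varepsilon$. Let $w$ be its output. On a fresh problem with a fresh random ordering $\pi$, one record search of width $b$ with weights $w$ returns $Y^\pi$ with probability at least $1-\varepsilon$. The probability is over both training and testing.*

The proof uses two lemmas. Fix a stage $i$. For each depth $k$ that $Z$ reaches, define
$$\Lambda_k=\prod_{l=i}^{k-1}\frac{\rho(C(Z_l))}{\rho(L(Z_l))}.$$
These numbers lie in $(0,1]$ and are nonincreasing in $k$. They appear only in the analysis. The first lemma shows that live forks contribute nothing to the expected update.

**Lemma 9** *Fix $S$, the certified nodes, $x=Y_i$ and $w$. The output $g$ of Direction satisfies*
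$$\mathbb E[g]=\frac1{d-i}\,\mathbb E_\pi\!\left[\Lambda_{|U|}\,\Delta\,\mathbf 1\{\text{miss, }U\text{ dead}\}\right],$$
*where $\pi$ on the right is an unconditioned random ordering.*

**Proof** Call a path $p=(p_i,\dots,p_h)$ from $x$ certified if all its nodes after $x$ are certified. The label continues from $x$ along such a path with probability $\mu(p)$, and $Z$ begins with it with probability $\nu(p)$, where
$$\mu(p)=\prod_{l=i+1}^h\frac{\rho(p_l)}{\rho(L(p_{l-1}))},\qquad \nu(p)=\prod_{l=i+1}^h\frac{\rho(p_l)}{\rho(C(p_{l-1}))}.$$
When $Z$ begins with $p$, we have $\Lambda_h=\mu(p)/\nu(p)$. Condition on the chosen depth $k$. The output can be nonzero in two cases.

In the first case, the label follows a certified path $p$ to depth $k$. The event on which $\pi$ is conditioned is then exactly that $Z$ begins with $p$. The total contribution is
$$\sum_p\frac{\mu(p)}{\nu(p)}\,\mathbb E_\pi\big[\Delta\,\mathbf 1\{Z\text{ begins with }p,\ \text{miss},\ |U|=k\}\big]=\mathbb E_\pi\big[\Lambda_k\Delta\,\mathbf 1\{\text{miss},\ |U|=k\}\big].\tag{1}$$

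In the second case, the label follows a certified path $p$ to a node $y$ at depth $k-1$, and then moves to a live uncertified child $u$. Write $C=C(y)$ and $L=L(y)$. This label prefix has probability $\mu(p)\rho(u)/\rho(L)$. The ordering is conditioned on the event that $Z$ begins with $p$ and $u$ precedes all of $C$. That event has probability $\nu(p)\rho(u)/(\rho(C)+\rho(u))$, and it contains the event $\{\text{miss},\,U=u\}$. The pair $(p,u)$ therefore contributes
$$-\frac{\mu(p)\rho(u)}{\rho(L)}\cdot\frac{\rho(C)}{\rho(C)+\rho(u)}\cdot\frac{\rho(C)+\rho(u)}{\nu(p)\rho(u)}\;\mathbb E_\pi\big[\Delta\,\mathbf 1\{\text{miss},\,U=u\}\big].$$
The three fractions multiply to $\frac{\mu(p)}{\nu(p)}\cdot\frac{\rho(C)}{\rho(L)}$, which equals $\Lambda_k$ whenever $U=u$. Every live fork at depth $k$ arises from exactly one pair $(p,u)$. So the second case contributes
$$-\mathbb E_\pi\big[\Lambda_k\Delta\,\mathbf 1\{\text{miss},\ |U|=k,\ U\text{ live}\}\big].\tag{2}$$
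Add (1) and (2), and average over $k$. ■

The remaining updates are valid, but their weights $\Lambda_k$ can be exponentially small. The second lemma shows that this costs only a square root.

After training, draw a fresh example and its certified nodes, a uniform $w\in W_i$, and an unconditioned ordering $\pi$. Put $x=Y_i$. Let $F_i$ be the event that the first solution below $x$ under $\pi$ is certified at every node after $x$, and yet $\mathrm{RecordSearch}(x,w,\pi)$ discards one of its nodes.

**Lemma 10** *For every stage $i$, we have $\Pr(F_i)^2\le d\sqrt{M/T}$.*

**Proof** Let $\eta=1/(R\sqrt T)$. We have $\|g_t\|\le R$, and projection does not increase the distance to $w^*$. Hence
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\,g_t\cdot(w^*-w_t)+\eta^2R^2.$$
Summing over $t$ gives $\sum_tg_t\cdot(w^*-w_t)\le R\sqrt T$.

In a miss with a dead fork, the blocker is dead. The discarded node is certified, and so it is live. With Lemma 6 and $\|w_t\|\le1$, this gives $\Delta\cdot(w^*-w_t)\ge\gamma-R/b$. Given the earlier stages, $w_t$ is independent of the $t$-th example and its trials. Taking expectations and using Lemma 9, we obtain
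$$\mathbb E\big[\Lambda_{|U|}\mathbf 1\{\text{miss, }U\text{ dead}\}\big]\le\frac{dR}{(\gamma-R/b)\sqrt T}=d\sqrt{M/T}\tag{3}$$
in the experiment that defines $F_i$.

On $F_i$, the path $Z$ equals the first solution below $x$, because a first live child that is certified is also the first certified child. So a miss occurs. Its fork precedes a first live child and is therefore dead. Since $\Lambda_d\le\Lambda_{|U|}$, inequality (3) gives $\mathbb E[\Lambda_d\mathbf 1_{F_i}]\le d\sqrt{M/T}$.

Now fix everything except $\pi$. A certified path $p$ from $x$ to depth $d$ is the first solution with probability $\mu(p)$, and in that case $\Lambda_d=\mu(p)/\nu(p)$. Thus
$$\mathbb E_\pi\big[\mathbf 1_{F_i}/\Lambda_d\big]\le\sum_p\mu(p)\frac{\nu(p)}{\mu(p)}=\sum_p\nu(p)\le1.$$
By the Cauchy–Schwarz inequality, $\Pr(F_i)^2\le\mathbb E[\Lambda_d\mathbf 1_{F_i}]\;\mathbb E[\mathbf 1_{F_i}/\Lambda_d]\le d\sqrt{M/T}$. ■

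This bound does not depend on how often certification fails at greater depths. The errors of the stages therefore add.

**Proof of Theorem 8** The choice of $T$ gives $\Pr(F_i)\le\varepsilon/(2d)$. Let $\varepsilon_i$ be the probability that at least one of $Y_i,\dots,Y_d$ is uncertified in a fresh example. Then $\varepsilon_d=0$.

Fix $1\le i<d$, and condition on the training, on $S$ and on $Y_i=x$. Let $s$ be the probability that $Y_{i+1},\dots,Y_d$ are all certified. Let $\alpha$ be the success probability of one trial from $x$, and let $e$ be the conditional probability of $F_i$.

The first solution below $x$ under a fresh ordering has the same distribution as the rest of the label, so it is certified with probability $s$. When it is certified, either $F_i$ occurs or the search keeps it and finds a goal. Hence $s\le\alpha+e$. The $N$ trials at $x$ are independent of the rest of the label and of the trials at other nodes. Therefore
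$$\varepsilon_i-\varepsilon_{i+1}=\mathbb E\big[s(1-\alpha)^N\big]\le\mathbb E\big[\alpha(1-\alpha)^N\big]+\Pr(F_i)\le\frac1N+\frac{\varepsilon}{2d}\le\frac\varepsilon d.$$
It follows that $\varepsilon_1\le(d-1)\varepsilon/d$.

At test time, $Y^\pi$ is distributed as a label. So record search discards one of its nodes with probability at most $\varepsilon_1+\Pr(F_0)\le\varepsilon$. Otherwise $Y^\pi$ ends at the leftmost goal of the final beam and is returned. The resource bounds follow from the count given after Figure 2. ■

### 4.4 Convergence for Imperfect Ranking Functions

Features will rarely separate all live nodes from all dead nodes. We adapt the beam margin of Xu et al. (2009) so that only dead nodes count as exceptions.

**Definition 11 (Solution Beam Margin)** *A unit vector $w^*$ has solution beam margin $(b',\delta_1,\delta_2)$, with $\delta_1>0$ and $\delta_2\ge0$, if each depth of each problem has a set $D$ of at most $b'$ dead nodes with the following property. For every live $u$ and dead $v$ at that depth, $w^*\cdot(f(u)-f(v))$ is at least $\delta_1$ if $v\notin D$, and at least $-\delta_2$ if $v\in D$.*

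**Theorem 12** *Suppose that some $w^*$ has solution beam margin $(b',\delta_1,\delta_2)$. Put $r=\lfloor2b'(1+\delta_2/\delta_1)\rfloor+1$ and $b=\lceil4R/\delta_1\rceil$. For a modified record search, the conclusions of Theorems 7 and 8 hold with $M=16(R/\delta_1)^2$. The beam width is at most $rb$ for an ordered planner and at most $cdrb$ for a randomized planner. The running time is also polynomial in $r$.*

**Proof** Keep $\tau=R\|w\|/b$. Call a node $v'$ already in the new beam a blocker of the candidate $v$ if $w\cdot(f(v)-f(v'))\le\tau$. Discard $v$ when it has at least $q$ blockers. The scores at one depth are covered by $b$ closed intervals of length $\tau$. At most $q$ nodes are kept from each interval, so the width is at most $qb$.

For an ordered planner, take $q=r$ and select $r$ blockers of the discarded label node. For a randomized planner, take $q=cdr$. The fork of each blocker is a sibling of a node of $Z$, and there are at most $cd$ such siblings. So we can select, by a fixed rule, $r$ blockers with a common fork $U$.

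In both cases let $\Delta$ be the features of the discarded node minus the mean features of the selected blockers. Then $\|\Delta\|\le R$ and $w\cdot\Delta\le R\|w\|/b$. The selected blockers are all dead in the ordered case, and also in the randomized case when $U$ is dead. At most $b'$ of them are exceptions, so
$$w^*\cdot\Delta\ge\delta_1-\frac{b'(\delta_1+\delta_2)}{r}\ge\frac{\delta_1}{2}.$$

The proofs of Theorem 7 and Lemma 10 use only these three bounds on $\Delta$. Lemma 9 needs only that $U$ is an earlier sibling of a node of $Z$, and that $(\Delta,U)$ is determined by the problem, the certified nodes, $x$, $w$ and $\pi$. All the proofs therefore apply with $\gamma=\delta_1/2$, for which $\gamma-R/b\ge\delta_1/4$. ■

## 5. Prior Work

The closest result is Theorem 16 of Xu et al. (2009). Under Definition 1 it applies with $\delta_1=\gamma$, $\delta_2=R$, and $b'$ equal to the largest number of unlabeled live nodes at one depth. It then asks for width above $(1+R/\gamma)b'$. Theorems 7 and 8 remove the factor $b'$ for depth-first labels, and Theorem 3 shows that exponential cost is unavoidable for general labels. Later analyses of the perceptron with inexact search (Huang et al., 2012) assume that the labeled path can be separated from its competitors.

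Another approach is to query an expert at nodes chosen by the learner (Ross et al., 2011). Negrinho et al. (2018) obtain regret bounds for beam search from an oracle for completion costs. Amortila et al. (2022) use an interactive expert with a linear value function. Our learners have only recorded solutions and the goal test.

Joshi et al. (2025) learn from arbitrary correct demonstrations with sample complexity logarithmic in the size of a reward class. Chakraborty and Ma (2026) and Hanneke et al. (2026) develop the statistical theory of multiple correct answers further. These models treat a complete answer as a single prediction and do not charge for the search that produces it. That cost is what our theorems measure.

Several ingredients have earlier sources.

- Treating alternatives that were passed over as negative examples is the click heuristic of Joachims (2002).
- Keeping one representative for each heuristic value resembles stratified search (Chen, 1992; Lelis et al., 2013).
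- Training backward over depths appears in Bagnell et al. (2003), and along a demonstration in Salimans and Chen (2018).
- Subtracting a term computed from positive examples to remove bias comes from positive-unlabeled learning (du Plessis et al., 2014).
- The norm argument in Theorem 7 is a variant of Novikoff (1962), and the first step of Lemma 10 is due to Zinkevich (2003).
- The random orderings follow the Plackett–Luce model, and locks are a standard device in lower bounds for reinforcement learning.

## 6. Summary and Future Work

We have shown that the number of unlabeled solutions need not limit learning for beam search. What matters is how the labeled solution was selected. Figure 3 collects the results.

| Training label | Worst-case beam width for efficient learning | Source |
|---|---|---|
| All solutions | $1$ | Xu et al. (2009), Theorem 12 |
| First solution in a known ordering | $\lfloor R/\gamma\rfloor+1$ | Theorems 4 and 7 |
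| Random correct moves, known priorities | $\lfloor R/\gamma\rfloor+1$ | Theorems 4 and 8 |
| Random correct moves, hidden priorities | no polynomial width suffices | Theorem 3 |
| Uniformly random solution | no polynomial width suffices | Theorem 3 |

Figure 3: Search required under solution margin $\gamma$. The upper bounds depend polynomially on $(1-b^*/b)^{-1}$. The lower bounds are in the black-box model of Section 3.

Several questions remain. The powers of $d$ and $1/\varepsilon$ in Theorem 8 are large, and we have not tried to optimize them. We do not claim that the widths in Theorem 12 are optimal. The positive results do not cover best-first planners, whose solutions need not take the first live child under a known ordering. Finally, record search has not been tested empirically, and benchmark domains labeled by IDA\* would be a natural place to begin.
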